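# The Exact Worst-Case Number of Policy Change Threshold Points

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

An agent that may ask an operator for the reward of a state needs to know how the answer would affect its behavior. The answers at which its optimal policy changes are called threshold points. The main theorem of [1] asserts that a query state with $N$ ancestors has at most $N$ threshold points, provided the Markov decision process is acyclic and each state has at most two successors and two actions. We show that this fails for every $N\ge3$, and we determine the true maximum. Without discounting, it is exactly

$$3^{N/2}-1\ \text{ for even }N,\qquad 2\cdot3^{(N-1)/2}-1\ \text{ for odd }N.$$

We find the exact maximum for any number of actions, and show that discounting changes it by at most a constant factor. We then characterize the transition graphs on which a linear bound does hold without discounting. This characterization allows cycles.

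## 2 Background and Related Work

Consider a finite Markov decision process (MDP) with start state $s_0$ and discount $0<\gamma\le1$. Taking action $\alpha$ in state $x$ earns $R(x,\alpha)$ and leads to $y$ with probability $P(x,\alpha,y)$. We call $y$ a *successor* of $x$ if this probability is positive for some action. States that cannot be reached from $s_0$ are discarded.

Entering $x$ earns a further reward $\rho(x)$. A query about state $q$ returns $o=\rho(q)$, and all other rewards are held fixed. The optimal value of entering $x$ satisfies

$$W_x(o)=\rho(x)+\max_\alpha\Big[R(x,\alpha)+\gamma\sum_yP(x,\alpha,y)W_y(o)\Big],\tag{2.1}$$

with $W_x=\rho(x)$ at terminal states. A policy is *optimal* if it attains these values at every state.

An *ancestor* is a state from which $q$ can be reached in one or more steps. A state that is neither $q$ nor an ancestor is *dead*.

### 2.1 Summary of the Earlier Bound

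Threshold points were introduced in [1] to evaluate the Expected Myopic Gain of a query [2] without sampling. That method computes one policy for each interval between threshold points, so its cost is governed by their number $T$. Its assumptions are:

- **A.** A query concerns the reward for entering a state.
- **B.** The answer is exact.
- **C.** The MDP is acyclic.
- **D.** Rewards lie in a known range $[r_{\min},r_{\max}]$.
- **E.** Every state has at most two successors.
- **F.** Every state has at most two actions.

Theorem 3.2 of [1] asserts that $T\le N$. It also asserts that the average $T_{avg}$ of $T$ over all $S$ query states is at most $(S+1)/2$.

### 2.2 Breakpoints in Related Problems

Superpolynomial numbers of breakpoints are known for parametric shortest paths [3] and for Pareto curves of MDPs [4]. Hrubeš and Yehudayoff [5] give exponential examples for monotone circuits. Kaul and Végh [6] construct MDPs with $2h+1$ states in which an associated parametric function needs $\Omega(2^h/h)$ linear pieces even to be approximated within a constant factor. These lower bounds do not determine the maximum under Assumptions A–F.

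The closest exact results concern neural networks. Repeatedly folding an interval creates exponentially many linear pieces [7, 8]. Serra, Tjandraatmadja and Ramalingam [9] find the exact maximum for layered rectifier networks with one input, and Montúfar, Ren and Zhang [10] give sharp bounds for maxout networks. Our lower bound adapts this folding construction so that the weights are transition probabilities.

Our main contribution is the matching upper bound. The bounds for layered networks multiply one factor per layer, but an acyclic MDP need not be layered. Treating each state as its own layer gives only $2^N-1$, the bound obtained by counting policies. We show that the optimum over all acyclic graphs satisfying Assumption E is exponentially smaller.

The criterion in Section 3.5 is analogous to Duffin's theorem [11], which says when the directions of currents in a network are independent of its resistances.

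## 3 Counting Policy Change Threshold Points

### 3.1 Threshold points are kinks of the value functions

The value of a fixed policy is affine in $o$. Each $W_x$ is therefore convex and piecewise affine, with finitely many kinks. The kinks of all the functions $W_x$ together cut the real line into closed intervals, which we call *pieces*.

**Lemma 3.1:** A policy that is optimal at an interior point of a piece is optimal on that whole piece and nowhere else.

**Proof:** At each state $x$, the policy's value is an affine function that lies below $W_x$ and touches it at an interior point of the piece. The two therefore agree on the piece. At each finite endpoint some $W_x$ has a kink, and by convexity it strictly exceeds the policy's value beyond that endpoint. ∎

Thus the threshold points of [1] are the kinks that lie in the reward range. Our upper bounds count kinks on the whole real line.

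### 3.2 Three ancestors can produce five threshold points

Let $\gamma=1$, let the reward range be $[0,6]$, and let all action rewards be zero. There are three terminal states: $q$, one with entry reward 2, and one with entry reward 4. The three ancestors each have two actions.

- State $u$ has entry reward 1. It moves to $q$ with probability $0$ or $2/3$, and otherwise to the terminal with reward 2.
- State $v$ has entry reward 0. It moves to $q$ with probability $1/3$ or $1$, and otherwise to the terminal with reward 4.
- State $s_0$ has entry reward 0. It moves to $u$ with probability $0.9$ or $0.1$, and otherwise to $v$.

Then

$$W_u=1+\max\Big(2,\frac{2o+2}{3}\Big),\qquad W_v=\max\Big(\frac{o+8}{3},\,o\Big).$$

At $o=0,2,4,6$ the difference $W_u-W_v$ equals $\frac13,-\frac13,\frac13,-\frac13$, and it is affine in between. So $u$ switches action at 2, $v$ switches at 4, and $s_0$ switches at 1, 3 and 5. Assumptions A–F hold, yet $N=3$ and $T=5$.

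The proof in [1] assumes that once a state takes the action more likely to lead to $q$, this stays true as $o$ grows. Here $s_0$ adopts that action at $o=1$. At $o=2$ the switch at $u$ turns it into the less likely action, although nothing has changed at $s_0$.

### 3.3 The maximum number of threshold points can be determined exactly

We replace Assumption F by a bound of $K\ge2$ actions per state. Put

$$a=K-1,\qquad b=2K-1,\qquad \Phi(N)=\begin{cases}b^{N/2}&N\text{ even},\\ K\,b^{(N-1)/2}&N\text{ odd}.\end{cases}$$

**Theorem 3.1:** Let $T_{\max}$ be the largest number of threshold points over MDPs that satisfy Assumptions A–E and have discount $\gamma$, at most $K$ actions per state, and $N\ge1$ ancestors. If $\gamma=1$, then

$$T_{\max}=\Phi(N)-1.$$

If $0<\gamma<1$, then

$$\tfrac12\Phi(N)-1\le T_{\max}\le\tfrac32\big(\Phi(N)-1\big).$$

Further, for fixed $K$ and any $\gamma$, the largest value of $T_{avg}$ over such MDPs with $S$ states is $\Theta(b^{S/2}/S)$.

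**Proof of the upper bounds on $T_{\max}$:** We count how often the difference of two value functions can change direction. Two lemmas restrict this count, and an induction combines them. The rest of the theorem is proved in Section 3.4.

For a continuous piecewise affine function $f$, list the signs of its nonzero slopes from left to right. A *run* is a maximal block of equal signs in this list. Let $z(f)$ be the number of runs, so that $z(f)=0$ for constant $f$ and $z(-f)=z(f)$.

A *ranking* numbers the ancestors $1,\dots,N$ and gives every other state rank 0, in such a way that the successors of each ancestor have smaller rank than it does. Rankings exist by acyclicity. We name ancestors by their ranks.

Since $q$ is entered at most once, every $W_x$ has slopes in $[0,1]$. At rank 0, $W_x$ is affine, with slope 1 if $x=q$ and slope 0 otherwise.

If ancestor $m$ has two successors $u,v$, put $g_m=W_u-W_v$. If it has a single successor $v$, put $g_m=0$. Equation 2.1 becomes

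$$W_m=\gamma W_v+\theta_m(g_m),\tag{3.1}$$

where $\theta_m$ is a maximum of at most $K$ affine functions, and so has at most $a$ kinks. Define

$$z_m=z(g_m),\qquad n_m=1+a(z_1+\dots+z_m),\qquad n_0=1.$$

**Lemma 3.2:** For every ranking and every $m\ge0$:

(a) The line splits into at most $n_m$ intervals, on each of which all $W_x$ of rank at most $m$ are affine.

(b) If $x$ and $y$ have rank at most $m$, then $z(W_x-W_y)\le n_m$.

(c) If $y$ has rank at most $m$ and $x$ is any state, then $z(W_x-W_y)\le2n_m$. If $y$ has rank 0, then $z(W_x-W_y)\le1$.

**Proof:** Part (a) is clear for $m=0$. For the inductive step, consider a kink of $W_m$ that is not a kink of any function of lower rank. By equation 3.1, $g_m$ is affine with nonzero slope near this point, and its value there is a kink of $\theta_m$. Since $g_m$ is monotone along each run, this happens at most once per run for each kink of $\theta_m$. So there are at most $az_m$ new kinks.

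For (b), the difference is affine on each interval from (a). For (c), it is convex on each such interval, and so contributes at most two runs there. If $y$ has rank 0, then $W_y$ has constant slope 0 or 1, and the difference is monotone. ∎

Part (b) and the identity $n_m=n_{m-1}+az_m$ give, for $m\ge1$,

$$z_m\le n_{m-1},\qquad Kz_m\le n_m\le Kn_{m-1}.\tag{3.2}$$

The next lemma shows that little is gained by comparing a state with one of its own successors. Let $\delta=0$ if $\gamma=1$, and $\delta=\frac12$ otherwise.

**Lemma 3.3:** If $v$ is a successor of ancestor $m$, then

$$z_m+z(W_m-W_v)\le2(n_{m-1}+\delta).$$

**Proof:** Write $f=W_m-W_v$ and $n=n_{m-1}$. If $v$ is the only successor, then $z_m=0$ and $f$ is monotone, so the claim holds. Otherwise let $u$ be the other successor and put $g=W_v-W_u$, so that $z(g)=z_m$. Away from finitely many points,

$$W_m'=\gamma\big(pW_u'+(1-p)W_v'\big)\tag{3.3}$$

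for some $p\in[0,1]$ depending on $o$.

If $\gamma=1$, then $f'=-pg'$. Hence $z(f)\le z(g)\le n$, as required.

Now let $\gamma<1$. Take the at most $n$ intervals given by Lemma 3.2(a) for rank $m-1$. On each of them $g$ is affine and $f$ is convex. On an interval where $g'>0$, equation 3.3 gives $f'\le(\gamma-1)W_v'\le0$. On any other interval, the positive slopes of $f$ are consecutive, by convexity. So each interval contributes to at most one positive run of $f$ and $g$ combined. The total number $r$ of their positive runs is therefore at most $n$.

Runs alternate in sign. A function with $j$ positive runs thus has at most $2j+1$ runs, and at most $2j$ if its last run is positive. If $r<n$, this gives $z(f)+z(g)\le2r+2\le2n$.

If $r=n$, every interval contributes to a positive run, including the rightmost one. There $g$ is affine and $f$ is convex, so one of them ends with a positive run. Hence $z(f)+z(g)\le2n+1$. ∎

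We return to Theorem 3.1. Put $B_m=(1+\delta)\Phi(m)$. We prove by induction on $m$ that

$$n_m+\delta\le B_m\quad\text{for every ranking.}\tag{3.4}$$

For $m=0$ this is an equality. For odd $m$, equation 3.2 gives $n_m+\delta\le KB_{m-1}=B_m$.

For $m=2$, each of the ancestors 1 and 2 has either a single successor or a successor of rank 0. So $z_1,z_2\le1$ by Lemma 3.2(c), and $n_2+\delta\le b+\delta\le B_2$.

Now let $m\ge4$ be even, and write $\beta=B_{m-4}$. Then

$$B_{m-3}=K\beta,\qquad B_{m-2}=b\beta,\qquad B_{m-1}=Kb\beta,\qquad B_m=b^2\beta.$$

*Case 1: $m$ has a single successor, or $m-1$ is not a successor of $m$, or the successors of $m$ are $m-1$ and a successor of $m-1$.* In each of these situations,

$$z_{m-1}+z_m\le2(n_{m-2}+\delta).$$

In the first two, both terms are at most $n_{m-2}$ by Lemma 3.2(b). The third is Lemma 3.3 applied to $m-1$. Therefore

$$n_m+\delta\le(1+2a)(n_{m-2}+\delta)\le bB_{m-2}=B_m.$$

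In the remaining cases, the successors of $m$ are $m-1$ and another state $v$ that is not a successor of $m-1$.

*Case 2: $v$ has rank $m-2$.* There is no transition from $m-1$ to $m-2$, so exchanging their ranks gives another ranking. In it, the state formerly called $m-1$ has rank $m-2$, and its run count is unchanged. Equation 3.2 and the induction hypothesis for the new ranking give $Kz_{m-1}\le B_{m-2}$. Back in the original ranking,

$$n_m+\delta\le K(n_{m-1}+\delta)=K(n_{m-2}+\delta)+aKz_{m-1}\le(K+a)B_{m-2}=B_m.$$

*Case 3: $v$ has rank $m-3$.* Lemma 3.2(c) gives $z_m\le2n_{m-3}\le2K\beta$.

Since $m-3\ge1$, the state $v$ is the only one of its rank. So $m-1$ has no successor of rank $m-3$. If it has two successors, one of them must have rank at most $m-4$, and Lemma 3.2(c) gives $z_{m-1}\le2\beta$. If it has one successor, then $z_{m-1}=0$. In either situation,

$$n_m+\delta\le(b+2a+2aK)\beta=(2a^2+6a+1)\beta\le(2a+1)^2\beta=B_m,$$

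where the last inequality uses $a\ge1$.

*Case 4: $v$ has rank at most $m-4$.* Lemma 3.2(c) gives $z_m\le2\beta\le b\beta$, so

$$n_m+\delta\le Kb\beta+ab\beta=B_m.$$

This proves equation 3.4. By Lemma 3.2(a),

$$T\le n_N-1\le(1+\delta)\big(\Phi(N)-1\big).\qquad∎$$

### 3.4 The bound is attained

**Proof of the rest of Theorem 3.1:** Take the reward range to be $[0,1]$, and let every entry reward other than $o$ be zero. Start with two terminal states, $x_0=q$ and $y_0$. Put

$$L_\ell=\Big(\frac{\gamma}{b(b+2)}\Big)^{\ell}.$$

For $\ell\ge1$, layer $\ell$ consists of two states $x_\ell,y_\ell$, with actions indexed by $j\in\{0,\dots,b\}$. The $K$ odd indices belong to $x_\ell$ and the $K$ even indices to $y_\ell$. Action $j$ moves to $x_{\ell-1}$ with probability $(j+1)/(b+2)$, and otherwise to $y_{\ell-1}$. Its reward is

$$\gamma L_{\ell-1}-L_\ell\lfloor j^2/2\rfloor\in[0,1].$$

Define $t_\ell=b(W_{x_\ell}-W_{y_\ell})/L_\ell$. We claim that for $o\in[0,1]$,

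$$t_\ell(o)=b\cdot\operatorname{dist}(b^\ell o,\,2\mathbb Z).\tag{3.5}$$

This holds for $\ell=0$. For $\ell\ge1$, write $t=t_{\ell-1}\in[0,b]$. The value of action $j$ in layer $\ell$ is

$$\big[\gamma W_{y_{\ell-1}}+\gamma L_{\ell-1}+L_\ell t\big]+\frac{L_\ell}{2}\big(t^2-(t-j)^2+\mathbf 1_{j\text{ odd}}\big).\tag{3.6}$$

The first bracket does not depend on $j$, so each state chooses its index nearest to $t$. If $e=\operatorname{dist}(t,2\mathbb Z)$, the nearest even and odd indices lie at distances $e$ and $1-e$. Hence

$$W_{x_\ell}-W_{y_\ell}=\tfrac12L_\ell\big(e^2-(1-e)^2+1\big)=L_\ell e.$$

By induction $t\equiv\pm b^\ell o\pmod2$, and equation 3.5 follows.

Thus $t_\ell$ maps each of the $b^\ell$ intervals $[ib^{-\ell},(i+1)b^{-\ell}]$ affinely onto $[0,b]$. By equation 3.6, inside each such interval:

- $y_{\ell+1}$ switches action when $t_\ell=1,3,\dots,b-2$;
- $x_{\ell+1}$ switches action when $t_\ell=2,4,\dots,b-1$.

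Each switch is a kink, because $t_\ell$ has nonzero slope. By induction, the kinks of layers $1,\dots,\ell$ in $(0,1)$ are exactly the $b^\ell-1$ multiples of $b^{-\ell}$.

*Odd $N=2\ell+1$.* Use layers $1,\dots,\ell$ together with the start state $y_{\ell+1}$. For every $\gamma$, the number of threshold points is

$$b^\ell-1+ab^\ell=\Phi(N)-1.$$

*Even $N=2\ell+2$, with $\gamma=1$.* To the preceding MDP add a new start state with successors $y_{\ell+1}$ and $y_\ell$. Equation 3.6 gives $W_{y_{\ell+1}}-W_{y_\ell}=\psi(t_\ell)$, where

$$\psi(t)=L_\ell+L_{\ell+1}\max_{j\text{ even}}\big((j+1)t-j^2/2\big).$$

On $[0,b]$ this function is strictly increasing and takes values in $[0,2]$.

For $i=0,\dots,a$, let action $i$ of the new state move to $y_{\ell+1}$ with probability $\frac14+\frac i{2a}$. Give it the reward

$$1-\frac1{2a}\sum_{h=1}^{i}\psi(2h)\in[0,1].$$

The value of action $i$ minus that of action $i-1$ is $(\psi(t_\ell)-\psi(2i))/(2a)$. The new state therefore switches at $t_\ell=2,4,\dots,b-1$. This adds $ab^\ell$ new threshold points, for a total of $b^{\ell+1}-1=\Phi(N)-1$.

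*Even $N$, with $\gamma<1$.* Place a start state with a single action in front of the example for $N-1$. This gives $\Phi(N-1)-1\ge\frac12\Phi(N)-1$ threshold points.

*The average.* In a topological order of $S$ states, the $i$th state has at most $i-1$ ancestors. Summing the upper bound gives $S\,T_{avg}=O(b^{S/2})$. The examples above have $S=N+2$, and their query state alone contributes $\Omega(b^{S/2})$. ∎

In these examples, every action gives positive probability to every successor of its state. A kink at a successor is then a kink of every action value at that state, and hence of their maximum. So all the threshold points are kinks of $W_{s_0}$, the function used to compute the gain.

Assumption E is essential to the upper bound. To see this, let $\gamma=1$. Let state 1 choose between moving to $q$ and terminating with reward $\frac12$. Let the first action of state $m+1$ move to state $m$. Let its second action average the transition laws and rewards of the two actions of state $m$, with an extra reward $4^{-m}/2$.

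The difference $d_m$ between the two action values at state $m$ then satisfies

$$d_1=o-\tfrac12,\qquad d_{m+1}=\tfrac12\big(|d_m|-4^{-m}\big).$$

This is the usual folding recursion, and $d_m$ changes sign at each odd multiple of $2^{-m}$ in $(0,1)$. With $N$ ancestors and two actions each, we get $2^N-1$ threshold points.

### 3.5 The graphs with a linear bound can be characterized

We now drop acyclicity and set $\gamma=1$. Fix a directed graph $G$ with distinguished states $s_0$ and $q$. Assume that every state is reachable from $s_0$, has at most two successors, and can reach a terminal state.

An *MDP on $G$* is one whose successor relation is $G$ and in which every policy terminates with probability one. Equation 2.1 and Lemma 3.1 still apply. Let $K_x$ be the number of actions at $x$.

Call an ordered pair of states $(u,v)$ *linked* if there are two vertex-disjoint directed paths, one from $u$ to $q$ and the other from $v$ to a dead state. Paths of length zero are allowed. A state with two successors $u,v$ is *crossed* if both $(u,v)$ and $(v,u)$ are linked. This property depends only on the graph.

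**Theorem 3.2:** Every MDP on $G$ satisfies

$$T+1\le\Big(1+\sum_{x\text{ an uncrossed ancestor}}(K_x-1)\Big)\prod_{x\text{ crossed}}K_x.\tag{3.7}$$

Further, the linear bound

$$T\le\sum_{x\text{ an ancestor}}(K_x-1)\tag{3.8}$$

holds for every MDP on $G$ and every reward range if and only if $G$ has no crossed state.

**Proof:** We begin with a lemma relating paths to probabilities. For a fixed policy, let $h_x$ be the probability of reaching $q$ from $x$, with $h_q=1$. Let $\sigma_x$ be the expected number of visits to $q$ from $x$, counting time zero. The policy's value at $x$ has slope $\sigma_x=h_x\sigma_q$, and $\sigma_q\ge1$.

**Lemma 3.4:** If $h_u>h_v$ under some policy, then $(u,v)$ is linked.

**Proof:** Let $U$ be the set of states reachable from $u$ by paths within $\{x:h_x\ge h_u\}$. Suppose that $q\notin U$, and let $x$ maximize $h$ on $U$. Since $h_x>0$ and $x\ne q$, the state $x$ is not terminal, and $h_x$ is the average of $h$ over the next state under the policy.

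No successor of $x$ has a larger value of $h$, since such a successor would belong to $U$. So the policy moves from $x$ only to maximizers of $h$ on $U$. It never leaves this set of nonterminal states, which is a contradiction. Hence $q\in U$.

Likewise, let $U'$ be the set reachable from $v$ within $\{x:h_x\le h_v\}$. It excludes $q$, because $h_v<1$. If it contained no dead state, all its states would be nonterminal, and the same argument applied to the minimizers of $h$ would contradict termination.

The sets $U$ and $U'$ are disjoint, so they contain the required paths. ∎

Now let $x$ be an uncrossed ancestor with successors $u,v$. By Lemma 3.4, $\sigma_u-\sigma_v$ cannot be positive under one policy and negative under another. Therefore $W_u-W_v$ is monotone in $o$.

As in equation 3.1, the best action at $x$ is found by maximizing $K_x$ affine functions of this difference. So we can select an optimal action at $x$ that changes at most $K_x-1$ times as $o$ increases. At non-ancestors, and at states with a single successor, a fixed action is always optimal.

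Together these selections take at most $1+\sum(K_x-1)$ values, where the sum is over uncrossed ancestors. Combine them with all choices of actions at the crossed states. The resulting family contains an optimal policy for every $o$. By Lemma 3.1, different pieces require different policies. This proves equation 3.7, which reduces to equation 3.8 when no state is crossed.

For the converse, let $s$ be a crossed state with successors $u,v$. First give every nonterminal state a single action. Let $s$ move to each successor with probability $\frac12$. Let $p$ be the vector of branching probabilities at the other states with two successors, each in $(0,1)$. Such a chain always terminates, and $D(p)=\sigma_u-\sigma_v$ is a rational function of $p$.

Simple disjoint paths witnessing that $(u,v)$ is linked use no edge out of $s$, since such an edge enters $u$ or $v$. Taking the probabilities along these paths close to 1 makes $h_u$ close to 1 and $h_v$ close to 0. So $D(p)>0$ for some $p$. Symmetrically, $D(p')<0$ for some $p'$.

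Change $p$ into $p'$ one coordinate at a time. The value of $D$ at each intermediate vector is a nonzero rational function of $(p,p')$, so after a small perturbation none of these values is zero. We obtain vectors $p^+$ and $p^-$ that differ at a single state $w\ne s$ and satisfy $D(p^+)>0>D(p^-)$.

Let $P^\pm$ be the corresponding transition matrices, with zero rows at terminal states. The vectors of visit counts satisfy

$$\sigma^+-\sigma^-=(I-P^+)^{-1}(P^+-P^-)\sigma^-.$$

The inverse is entrywise nonnegative, and $(P^+-P^-)\sigma^-$ vanishes outside $w$. So one of the distinct vectors $\sigma^+,\sigma^-$ dominates the other in every coordinate.

Now give $w$ both actions, and set every reward other than $o$ to zero. The optimal values are $o\sigma^+$ on one side of 0 and $o\sigma^-$ on the other. Thus 0 is a kink. The function $g=W_u-W_v$ is linear on each side of 0, and has the same strict sign on both sides.

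Finally, give $s$ a second action with reward $-c$, where $c>0$ is small. Let it move to $u$ with probability $\frac34$ if $g\ge0$, and with probability $\frac14$ if $g\le0$. Evaluated at the previous optimal values, its advantage over the old action is $|g(o)|/4-c$.

The previous values therefore solve equation 2.1 exactly when $|g(o)|\le4c$. This condition defines an interval $[o_-,o_+]$ with $-1<o_-<0<o_+<1$. By Lemma 3.1, the points $o_-$, $0$ and $o_+$ are threshold points in the reward range $[-1,1]$. Only $s$ and $w$ have two actions, so the right side of equation 3.8 is at most 2, while $T\ge3$. ∎

With two actions per state, Theorem 3.2 gives $T\le N$ on every graph without crossed states. Trees have none, since an ancestor with two successors in a tree has a dead one. Neither does a two-way corridor with $q$ at one end and an exit at the other, although it has cycles. More generally, with $C$ crossed states,

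$$T\le2^C(N-C+1)-1.$$

## 4 Comparing the Exact and Earlier Bounds

The table shows the three counts for two actions and no discounting.

| Ancestors $N$ | 1 | 2 | 3 | 4 | 5 | 6 | 11 | 12 |
|---|---|---|---|---|---|---|---|---|
| Bound asserted in [1] | 1 | 2 | 3 | 4 | 5 | 6 | 11 | 12 |
| Exact maximum | 1 | 2 | 5 | 8 | 17 | 26 | 485 | 728 |
| Policy-counting bound | 1 | 3 | 7 | 15 | 31 | 63 | 2047 | 4095 |

In [1], threshold evaluation is compared with drawing 500 samples per query. The asserted bound suggests that sampling needs at least 999 states to become competitive. By Section 3.4, an MDP with only 19 states can have a query with 13,121 threshold points, so that $T_{avg}>690$.

The experiment in [1] was run on a tree, where Theorem 3.2 confirms the linear bound.

## 5 Conclusion

Under the assumptions of [1], the worst-case number of threshold points has order $3^{N/2}$. We have determined it exactly in the undiscounted case, for every number of ancestors and actions, and within a constant factor for every discount. Without discounting, the linear bound of equation 3.8 holds precisely on the graphs with no crossed state, whether or not they have cycles.

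## 6 Future Work

We have not determined the exact maximum for $\gamma<1$, or the worst case over all cyclic graphs with two successors per state. Our extremal examples also use action rewards. When rewards are attached only to entering states, the upper bounds and the counterexample of Section 3.2 still apply, but the exact maximum may be smaller.
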